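# With a Consistent Warm Start, One Round of Dual Ascent per Sample Stabilizes Distributed Linear MPC on Its Whole Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed model predictive control (MPC) based on dual ascent is known to be locally input-to-state stable (ISS) if the dual problem is slightly regularized and enough communication rounds are performed per sample. We remove these restrictions for linear agents with polyhedral coupling constraints and standard terminal ingredients. With a locally computed warm start, plain dual ascent is exponentially stabilizing on the whole feasible set, for every bounded communication budget and every regularization, including none. An explicit ISS estimate holds as long as the disturbances keep the agents' local problems feasible. Coupling constraints may be violated in transients, and we bound the violation. Counterexamples show that merely reusing or shifting the multipliers is not enough.

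## 1. Introduction

Vehicle fleets, power grids and robot teams consist of subsystems that evolve separately but share constraints. MPC handles such constraints by solving an optimal control problem (OCP) at each sampling time. Dual decomposition splits the OCP into local problems linked by prices. Each price update costs a round of communication, so only a few updates fit into a sampling period.

Belgioioso et al. (2022) analyze this situation for accelerated dual ascent (ADA) with step size $\alpha$, regularization $\epsilon$ and $\ell$ rounds per sample. Their main theorem gives local ISS (LISS) when $\epsilon>0$ is small and $\ell$ exceeds a threshold, which is at least $2/\sqrt{\alpha\epsilon}-1$. They leave explicit stability bounds, a scheme without a coordinator, and coupled costs to future work.

In this paper, we keep their OCP, terminal conditions and messages, and obtain the following results.

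1. Their unmodified scheme is LISS for every $\ell\ge1$ and $\epsilon\ge0$ (Theorem 1). This does not extend to the whole feasible set: for every $\ell$, some instance has a periodic orbit there (Proposition 1).
2. Our main result is that dual ascent without momentum, and with a different warm start, is exponentially stabilizing on the whole feasible set for every $\ell\ge1$ and $\epsilon\ge0$. It is ISS with an explicit rate and gain while the local problems remain feasible (Theorem 2). No constraint qualification or jointly feasible initial plan is needed, and the coordinator can be removed (Corollary 1).
3. As $\ell$ grows, the scheme recovers the nominal cost and feasibility guarantees of optimal MPC if $\epsilon=0$, and the regularized optimal feedback law if $\epsilon>0$ (Theorem 3).

Earlier guarantees for inexact dual decomposition rely on stopping criteria (Giselsson and Rantzer, 2014; Köhler et al., 2019). For other optimizers, iteration thresholds are derived by Liao-McPherson et al. (2022) and Srikanthan et al. (2024). Stomberg et al. (2025) prove local stability of distributed nonlinear MPC given enough inner iterations and fast sampling. Chen et al. (2025) allow a single iteration, again under fast sampling.

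Closest to our main result are the schemes that are stable for any number of iterations: cooperative MPC (Stewart et al., 2010) and relaxed barrier MPC (Feller and Ebenbauer, 2017). Both decrease a primal cost from a shifted plan, in the manner of Scokaert et al. (1999). The first keeps its iterates feasible, and the second moves the constraints into the cost. We also use the shifted plan. However, dual iterates are infeasible and can increase the cost. Our proof therefore bounds the motion of the plan by the decrease of a residual, which also works for $\epsilon=0$. To our knowledge, this is the first such guarantee for dual decomposition.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|x\|_Q^2=x^\top Qx$, and $\|d\|_\infty=\sup_t\|d_t\|$. Inequalities, $\max$, $\min$ and $[\cdot]_+=\max\{\cdot,0\}$ act componentwise. Dropping the agent index denotes stacked vectors, block matrices or product sets.

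## 2. Problem Setting

Consider $M$ agents with dynamics
$$x^i_{t+1}=A^ix^i_t+B^iu^i_t+d^i_t,\qquad d_t\in\mathcal D. \tag{1}$$
They are subject to local constraints $x^i_t\in\mathcal X^i$, $u^i_t\in\mathcal U^i$, and to the coupling constraints
$$\textstyle\sum_i (E^i_xx^i_t+E^i_uu^i_t)\le\bar b\in\mathbb R^p. \tag{2}$$
We write $v_t=[E_xx_t+E_uu_t-\bar b]_+$ for the violation of (2).

A *plan* of horizon $N\geq1$ is a vector $z=(z[0],\dots,z[N-1],\xi_N)$ with stages $z[k]=(\xi_k,\nu_k)$. Plans carry the inner product $\langle\cdot,\cdot\rangle$ with norm
$$|z|^2=\sum_{k<N}|z[k]|^2+\|\xi_N\|_P^2,\qquad |z[k]|^2=\|\xi_k\|_Q^2+\|\nu_k\|_R^2 .$$
Let $Z(x)=\prod_iZ^i(x^i)$ be the set of plans with $\xi_0=x$, $\xi_{k+1}=A\xi_k+B\nu_k$, $z[k]\in\mathcal X\times\mathcal U$ and $\xi_N\in\mathcal X_f$. Let $g(z)=Ez-b$ stack the vectors $E_x\xi_k+E_u\nu_k-\bar b$ for $k<N$. The OCP is
$$V(x)=\min\{\tfrac12|z|^2 : z\in Z(x),\ g(z)\le0\}. \tag{3}$$
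Its feasible set $\Gamma_N$ is contained in $\Omega_N=\{x:Z(x)\neq\emptyset\}$, the set on which dual decomposition is defined.

**Assumption 1.** Let $A_K=A-BK$ and $Q_K=Q+K^\top RK$ for some local gains $K^i$.

1. $Q^i,R^i,P^i\succ0$, and $\mathcal X^i,\mathcal U^i,\mathcal X^i_f$ are polyhedra containing the origin.
2. $A_K^\top PA_K-P\preceq-Q_K$.
3. For all $\xi\in\mathcal X_f$, we have $A_K\xi\in\mathcal X_f$, and $(\xi,-K\xi)$ satisfies the local constraints and (2).

These are the terminal conditions of Belgioioso et al. (2022), with constraint admissibility written out. They imply $\bar b\ge0$.

Define the linear *shift* of a plan, and of a vector $\lambda\in\mathbb R^{Np}$, by
$$Sz=(z[1],\dots,z[N-1],(\xi_N,-K\xi_N),A_K\xi_N),\qquad S\lambda=(\lambda[1],\dots,\lambda[N-1],0).$$
Assumption 1 gives, for every plan,
$$|Sz|^2\le|z|^2-|z[0]|^2. \tag{4}$$
If $z\in Z(x)$, it also gives $Sz\in Z(Ax+B\nu_0)$ and $g(Sz)[N-1]\le0$.

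## 3. Distributed Optimization Strategy

Let $L>0$ satisfy $\|E(z-z')\|^2\le L|z-z'|^2$ for all $x$ and all $z,z'\in Z(x)$. Throughout, we use the standard step size:
$$\epsilon\ge0,\qquad 0<\alpha\le 1/(L+\epsilon),\qquad\theta:=\alpha\epsilon. \tag{5}$$
Thus $0<\alpha L\le1-\theta$. Given a price $\lambda$ and an *offset* $w$ in the space of plans, the agents compute in parallel
$$z(x,\lambda,w)=\arg\min_{z\in Z(x)}\ \tfrac12|z-w|^2+\lambda^\top Ez .$$
This is the projection of $w-E^*\lambda$ onto $Z(x)$, where $E^*$ is the adjoint of $E$.

The ADA scheme of Belgioioso et al. (2022) starts from $\mu^{(0)}=\lambda^{(0)}=\lambda_{t-1}$ and iterates
$$\begin{aligned}\mu^{(j+1)}&=[(1-\theta)\lambda^{(j)}+\alpha g(z(x_t,\lambda^{(j)},0))]_+,\\ \lambda^{(j+1)}&=\mu^{(j+1)}+m_j(\mu^{(j+1)}-\mu^{(j)}),\end{aligned}\tag{6}$$
with fixed momentum coefficients $m_j\ge0$ and $m_0=0$. It sets $\lambda_t=\lambda^{(\ell)}$ and applies the first input of $z(x_t,\lambda_t,0)$. Algorithm 1 drops the momentum and changes the warm start.

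---

**Algorithm 1: Dual ascent with a consistent warm start**

**Input:** $x_t\in\Omega_N$, warm start $(\hat\lambda_t,\hat w_t)$ with $\hat\lambda_t\ge0$, budget $\ell_t$.

1. Set $(\lambda,w)=(\hat\lambda_t,\hat w_t)$ and perform $\ell_t$ rounds. In each round:
   - Agent $i$ computes its part $z^i$ of $z=z(x_t,\lambda,w)$, sends $E^iz^i$, and sets $w^i\leftarrow(1-\theta)w^i$.
   - The coordinator broadcasts $\lambda\leftarrow[(1-\theta)\lambda+\alpha g(z)]_+$.
2. Call the result $(\lambda_t,w_t)$. Apply the first input $u_t$ of $z_t=z(x_t,\lambda_t,w_t)$.
3. Set $\hat\lambda_{t+1}=S\lambda_t$. Let $\hat w_{t+1}$ be the offset of least norm such that
$$z(Ax_t+Bu_t,\hat\lambda_{t+1},\hat w_{t+1})=Sz_t. \tag{7}$$

---

The solutions of (7) form the normal cone of $Z(Ax_t+Bu_t)$ at $Sz_t$, translated by $Sz_t+E^*S\lambda_t$. Hence Step 3 is one local quadratic program (QP) per agent and needs no communication. Moreover,
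$$|\hat w_{t+1}|\le|Sz_t+E^*S\lambda_t|. \tag{8}$$
A *cold start* means $\hat\lambda_0=0$ and $\hat w_0=0$.

### 3.1 Algorithm Derivation and Convergence Analysis

By firm nonexpansiveness of projections, two responses $z,z'$ that differ only in the price satisfy
$$|z-z'|^2\le-(\lambda-\lambda')^\top E(z-z'). \tag{9}$$
So $z(x,\lambda,w)$ is $\sqrt L$-Lipschitz in $\lambda$. It is also $1$-Lipschitz in $w$, and $z(0,0,0)=0$.

The solution of a strictly convex multiparametric QP is continuous and piecewise affine on its convex feasible set (Bemporad et al., 2002, Thm. 4), hence globally Lipschitz. Thus there is $\sigma>0$ such that responses to the same $(\lambda,w)$ at any $x,x'\in\Omega_N$ satisfy
$$|z-z'|^2+\alpha\|E(z-z')\|^2\le\sigma^2\|x-x'\|^2. \tag{10}$$

With each iterate we associate the pair $\zeta=(z,y)$, where $z=z(x,\lambda,w)$ and
$$y=\max\{g(z),\,-(1-\theta)\lambda/\alpha\}.$$
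The price update then reads $\lambda^+=(1-\theta)\lambda+\alpha y$, and $[y]_+=[g(z)]_+$. Define
$$|\zeta|^2=|z|^2+\alpha\|y\|^2,\qquad \Psi(\zeta)=\theta|z|^2+\alpha\|y\|^2,\qquad S\zeta=(Sz,Sy).$$
We write $\hat\zeta_t=(\hat z_t,\hat y_t)$ and $\zeta_t=(z_t,y_t)$ for the pairs before and after Step 1.

Dual gradient steps can be read as Bregman steps on a primal problem (Yin, 2010; Bach, 2015), so monotonicity of $\Psi$ is known in essence. We need the following quantitative form.

**Lemma 1.** *If one round takes $\zeta$ to $\zeta^+$, then*
$$\Psi(\zeta)-\Psi(\zeta^+)\ \ge\ \max\{|z^+-z|^2,\ \tfrac13|\zeta^+-\zeta|^2\}.$$

*Proof.* Let $q=w-E^*\lambda$, so that $q^+=(1-\theta)q-\alpha E^*y$. Put $\Delta=z^+-z$. The projection inequalities give $\langle q-z,\Delta\rangle\le0\le\langle q^+-z^+,\Delta\rangle$. Therefore
$$\alpha y^\top E\Delta=(1-\theta)\langle q,\Delta\rangle-\langle q^+,\Delta\rangle\le-\theta\langle z,\Delta\rangle-|\Delta|^2 .$$
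With $\tilde y=y+E\Delta$, expanding the squares and using (5) yields
$$\theta|z^+|^2+\alpha\|\tilde y\|^2\le\Psi(\zeta)-(2-\theta-\alpha L)|\Delta|^2\le\Psi(\zeta)-|\Delta|^2 .$$

Each entry $y^+_r$ lies between $0$ and $\tilde y_r$. Indeed, if $y_r=g_r(z)$, then $\tilde y_r=g_r(z^+)$, and $y_r^+$ is the maximum of $\tilde y_r$ and a nonpositive number. If $y_r>g_r(z)$, then $\lambda_r^+=0$, so $y_r^+=[g_r(z^+)]_+$, while $\tilde y_r>g_r(z^+)$.

Hence $\|\tilde y\|^2\ge\|y^+\|^2+\|y^+-\tilde y\|^2$, and
$$\Psi(\zeta)-\Psi(\zeta^+)\ge|\Delta|^2+\alpha\|y^+-\tilde y\|^2 .$$
Finally, $\alpha L\le1$ gives $|\zeta^+-\zeta|^2\le3|\Delta|^2+2\alpha\|y^+-\tilde y\|^2$. ∎

The warm start is designed so that only the disturbance, and not the state increment, perturbs the pair.

**Lemma 2.** *If $x_t,x_{t+1}\in\Omega_N$, then $|\hat\zeta_{t+1}-S\zeta_t|\le\sigma\|d_t\|$.*

*Proof.* If $d_t=0$, then $\hat z_{t+1}=Sz_t$ by (7). The first $N-1$ blocks of $\hat y_{t+1}$ are then those of $Sy_t$, and the last is $[g(Sz_t)[N-1]]_+=0$. The general case follows from (10), because $y$ is $1$-Lipschitz in $Ez$ for fixed $\lambda$. ∎

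The offset only compensates for the terminal ingredients.

**Lemma 3.** *Suppose that $P^i,K^i$ solve the Riccati equation, $w^i_t=0$, and the terminal state of $z^i_t$ is interior to $\mathcal X_f^i$. Then $\hat w^i_{t+1}=0$.*

*Proof.* Drop the index $i$ and let $\mathcal L(z,\lambda)=\frac12|z|^2+\lambda^\top Ez$. By convexity, $z_t$ still minimizes $\mathcal L(\cdot,\lambda_t)$ when the terminal constraint is deleted. Given $z'\in Z(Ax_t+Bu_t)$, prepend $(x_t,u_t)$ and truncate to horizon $N$, obtaining $z''$. The Riccati equation gives $\|\xi\|_P^2\le\|\xi\|_Q^2+\|\nu\|_R^2+\|A\xi+B\nu\|_P^2$, with equality at $\nu=-K\xi$. If $l_0$ is the stage-zero term of $\mathcal L(z_t,\lambda_t)$, then
$$l_0+\mathcal L(z',S\lambda_t)\ge\mathcal L(z'',\lambda_t)\ge\mathcal L(z_t,\lambda_t)=l_0+\mathcal L(Sz_t,S\lambda_t).$$
So the zero offset satisfies (7). ∎

## 4. Stability and Robustness Analysis

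Assumption 1 and (5) hold throughout this section. We begin with the unmodified scheme. The two interiority conditions below are also used by Belgioioso et al. (2022, App. B).

**Theorem 1 (LISS without a threshold).** *Let $\bar b>0$ and $0\in\operatorname{int}\Gamma_N$. There are $r>0$ and $\beta\in(0,1)$ such that, for every $\ell\ge1$ and all $\|x_0\|,\|\lambda_{-1}\|,\|d\|_\infty\le r$, the loop (1), (6) satisfies $x_t\in\Gamma_N$ and*
$$\|x_t\|_Q\le\sigma\beta^t\|x_0\|+\frac{\sigma}{1-\beta}\|d\|_\infty .$$
*For all $t\ge0$, both $\lambda_t$ and the exact dual solution are zero.*

*Proof.* See Appendix A. ∎

Thus neither a threshold on $\ell$ nor a small $\epsilon$ is needed locally. The reason is that (2) is inactive near the origin, an effect studied for ADMM by Schulze Darup and Book (2019). Our main theorem also covers the states at which the agents must coordinate.

Choose $T\ge1$ with $P\preceq TQ_K$. For an integer $\ell\ge1$, set
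$$h=N+T,\qquad c=3h\sqrt\ell,\qquad\rho=1-\frac1{4c^2},\qquad\gamma=4c^3\sigma .$$

**Theorem 2 (ISS on the whole feasible set).** *Run Algorithm 1 with any budgets $\ell_t\in\{0,\dots,\ell\}$, from any $x_0\in\Omega_N$, $\hat\lambda_0\ge0$ and $\hat w_0$.*

*(i) If $x_t\in\Omega_N$, the local constraints hold at time $t$ and $Ax_t+Bu_t\in\Omega_N$. The state stays in $\Omega_N$ forever if $d=0$. It also does so if $\mathcal X=\mathbb R^n$ and $A_K\mathcal X_f+A^N\mathcal D\subseteq\mathcal X_f$.*

*(ii) As long as the state stays in $\Omega_N$,*
$$\|x_t\|_Q\le|\zeta_t|\le c\rho^t|\hat\zeta_0|+\gamma\|d\|_\infty, \tag{11}$$
*where $|\hat\zeta_0|\le\sigma\|x_0\|$ for a cold start. The full state $X_t=(x_t,\hat\lambda_t,\hat w_t)$ satisfies $\|X_t\|\le C(\rho^t\|X_0\|+\|d\|_\infty)$, with $C$ depending only on the problem data, $\alpha$, $\epsilon$ and $\ell$.*

*(iii) If $\epsilon=0$, then under the same condition*
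$$\|v_t\|\le c\rho^t\|\hat y_0\|+\gamma\alpha^{-1/2}\|d\|_\infty .$$

*Proof.* See Appendix B. ∎

The theorem allows a single round per sample, samples without communication, and states at which (3) is infeasible. Some feasibility condition on $d$ is unavoidable with hard local constraints, and optimal MPC needs the stronger one $x_t\in\Gamma_N$. By (iii), the violation is controlled by the initial residual and the disturbance, however large the state is.

The constants $c$ and $\rho$ depend only on $N$, $\ell$ and the worst local ratio $T$. One may take $\sigma=(1+\alpha\|E\|^2)^{1/2}\max_i\sigma^i$, where $\|E\|$ is the operator norm on plans and $\sigma^i$ is the Lipschitz constant of agent $i$'s response in $x^i$. Hence, for $\alpha\|E\|^2\le1$, the constants in (11) need not depend on $M$ or $\epsilon$.

These constants do grow with $\ell$, since (11) treats every price update as a perturbation. The next theorem shows what additional communication achieves. For $\epsilon>0$, let $\kappa_\epsilon$ be the feedback law obtained by solving the regularized dual problem exactly.

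**Theorem 3 (Recovery of optimal performance).** *Run Algorithm 1 from a cold start.*

*(i) Let $\epsilon=0$, $d=0$ and $x_0\in\Gamma_N$. Let $\lambda^\star$ be any optimal multiplier of (3) at $x_0$. If $\ell_0=\ell$ and $\ell_t\le\ell$ afterwards, then*
$$\Big(\sum_{t\ge0}\|v_t\|^2\Big)^{1/2}\le\frac{2\|\lambda^\star\|}{\alpha\ell},$$
$$\Big(\sum_{t\ge0}\big(\|x_t\|_Q^2+\|u_t\|_R^2\big)\Big)^{1/2}\le\sqrt{2V(x_0)}+5\sqrt{\frac{h}{\alpha\ell}}\,\|\lambda^\star\| .$$

*(ii) Let $\epsilon>0$ and $\ell_t\equiv\ell$. There are $C$ and $\bar\rho<1$, independent of $\ell\ge1$, such that as long as the state stays in $\Omega_N$,*
$$\|x_t\|+\frac{\|u_t-\kappa_\epsilon(x_t)\|}{(\ell+1)(1-\alpha\epsilon)^{\ell}}\le C\big(\bar\rho^{\,t}\|x_0\|+\|d\|_\infty\big).$$

*Proof.* See Appendix C. ∎

Finally, we remove the coordinator by the standard device of transfers along edges. Let the agents communicate over a connected undirected graph of maximum degree $\bar\delta$. Split $\bar b=\sum_i\bar b^i$ so that $(E_x^i-E_u^iK^i)\xi\le\bar b^i$ on $\mathcal X^i_f$. This is possible because $\mathcal X_f$ is a product, so the rowwise suprema sum to at most $\bar b$. Let $b^i$ stack $N$ copies of $\bar b^i$, and let $L^i$ be the constant $L$ for agent $i$ alone.

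**Corollary 1.** *Give each agent its own price $\lambda^i$, and replace the coordinator's update by*
$$\textstyle\lambda^i\leftarrow\big[(1-\theta)\lambda^i+\alpha(E^iz^i-b^i)+\chi\sum_{j\sim i}(\lambda^j-\lambda^i)\big]_+,$$
*where $\chi>0$ and $\alpha(\max_iL^i+\epsilon)+2\chi\bar\delta\le1$. This is Algorithm 1 for an augmented OCP with the same sets $\Gamma_N$ and $\Omega_N$, and with an added quadratic cost on transfers. Theorems 2 and 3 apply to that OCP. The violation of (2) is at most $\sqrt M$ times the violation of its constraints.*

*Proof.* Give each edge an unconstrained input $s^e\in\mathbb R^p$ with weight $(\alpha/\chi)I$, no effect on the state, and terminal law zero. Replace (2) by $E_x^ix^i+E_u^iu^i+\sum_{e\ni i}\pm s^e\le\bar b^i$, with opposite signs at the two endpoints of each edge. These inequalities sum to (2), which gives the violation bound. Conversely, transfers on a connected graph realize every zero-sum reallocation, so $\Gamma_N$ is unchanged.

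Assumption 1 holds. The graph Laplacian has norm at most $2\bar\delta$, so we may take $L=\max_iL^i+2\chi\bar\delta/\alpha$. With zero offset, the optimal transfer is $-\chi/\alpha$ times the price difference on the edge, which gives the stated update. This formula commutes with the shift, so the transfer offsets, initialized at zero, stay zero. ∎

**Remark 1.** A coupled stage cost $\frac12\|C_xx+C_uu\|^2$ is handled similarly, provided Assumption 1.2 holds with this term included in $Q_K$. Give the coordinator an input $s$ with unit weight, the two priced constraints $\pm(C_xx+C_uu-s)\le0$, and the terminal law $s=(C_x-C_uK)\xi$. The proofs of Theorems 2 and 3 use only the stacked system, so they apply to this OCP. The coordinator must gather one more sum per sample to perform its shift.

## 5. Illustrative Examples

We show that the two customary warm starts, reusing and shifting the prices, do not give the conclusion of Theorem 2. Both examples have $M=1$ and $d=0$.

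**Proposition 1 (Reusing the prices).** *Fix $\ell\ge1$. For all $(\alpha,\epsilon)$ close enough to $(1,0)$ and satisfying (5) with $L=1$, there is an instance with $N=L=1$ that meets the hypotheses of Theorem 1 and on which the loop (1), (6) has an orbit of period three in $\Gamma_N$.*

*Proof.* Let $J(a_1,a_2,a_3)=(a_2,a_3,a_1)$ and $\bar x=(1,8,6)$. Let $F$ be the circulant matrix with second row $\bar x^\top$, so that $F\bar x=(62,101,62)$. For parameters $a\in\mathbb R^3$ and $\varrho$, let $W$ be the circulant matrix with $W\bar x=a+\varrho\mathbf 1$. Set
$$A=W-F,\quad B=I,\quad K=-F,\quad Q=R=\varrho I,\quad P=(1-\varrho)I .$$
Take $\mathcal X=\mathbb R^3$ and $\mathcal U=\{u\le\bar u\mathbf 1\}$ with $\bar u=6-(A\bar x)_2$. Let (2) be $Fx-u\le\varrho\mathbf 1$, so that $L=1$. Ignoring $\mathcal X_f$ for now, the response at $\bar x$ is
$$\xi_1=\min\{\lambda+\varrho A\bar x,\ A\bar x+\bar u\mathbf 1\},\qquad g=a-\xi_1 .$$
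Define $\bar\lambda$ by $J\bar\lambda=(8,7,1)-\varrho A\bar x$. We choose $a$ so that (6) takes $\bar\lambda$ to $J\bar\lambda$.

Under a constant gradient $-\eta<0$, with unit step and no clipping, the iterates of (6) decrease by $c_j\eta$ in $j$ rounds. Here $1=c_1<c_2<\cdots$ do not depend on $\eta$, and $\mu^{(j)}\ge\lambda^{(j)}$. Put $\eta=1/c_\ell\in(0,1]$.

Consider first the limiting parameters $(\alpha,\epsilon,\varrho)=(1,0,0)$ and $a=(8,6-\eta,1)$. Then $\bar\lambda=(1,8,7)$ and $A\bar x+\bar u\mathbf 1=(47+\eta,6,40+\eta)$. The first and third prices move to $8$ and $1$ in one round and stay there. The second response is saturated at $6$, so its price falls from $8$ to $7$ in $\ell$ rounds. The output is therefore $J\bar\lambda$, and the next state is $J\bar x$.

Every minimum and positive part above is evaluated away from its kink. Thus the equation "output $=J\bar\lambda$" is smooth near the limiting parameters, with Jacobian $\operatorname{diag}(1,c_\ell,1)$ in $a$. By the implicit function theorem, it has a continuous solution $a(\alpha,\epsilon,\varrho)$ nearby. The next state is still $J\bar x$.

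It remains to verify Assumption 1. At the limit, the discrete Fourier transform shows that the singular values of $A_K=W$ are $1-\eta/15$ and $\sqrt{1-(3\eta-\eta^2)/39}$. So $\|W\|<1$, and $\bar u=101+\eta$. Choose $\sqrt{101}<r_1<r_2$ with $\|W\|r_2<r_1$ and $\sqrt{101}\,r_2<\bar u$. Let $\mathcal X_f$ be a polytope between the balls of radii $r_1$ and $r_2$. It is invariant and admissible, and its interior contains $\bar x$ and the only responses that occur, $(1,6,7)$ and $(8,6,1)$.

These strict conditions persist for nearby parameters, and Assumption 1.2 holds for small $\varrho>0$. The terminal constraint is inactive and all other data are invariant under $J$. Hence $(x_t,\lambda_{t-1})=(J^t\bar x,J^t\bar\lambda)$ is a trajectory, with $x_t\in\mathcal X_f\subseteq\Gamma_N$. ∎

**Proposition 2 (Shifting the prices).** *Fix $\ell\ge1$ and $\alpha\in(0,\frac12)$. There is an instance satisfying Assumption 1, with $\Gamma_N=\mathbb R^n$, such that the following holds for all small $\epsilon\ge0$. Condition (5) is met, but Algorithm 1 with $\ell_t\equiv\ell$ and the offsets forced to zero has an unbounded cold-started trajectory.*

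*Proof.* Let $N\ge3$. Take scalar inputs $u,s$ and the shift register $x_t=(u_{t-1},\dots,u_{t-N+1})$, without local constraints. Let $Q=I/N$, $R=\operatorname{diag}(1/N,1)$, $K=0$ and $\mathcal X_f=\{0\}$, and let $P$ solve the Lyapunov equation. For $\eta>0$, let (2) be
$$u_{t-N+1}-u_t-\eta s_t\le1 .$$
Then $\Gamma_N=\mathbb R^n$. The terminal constraint forces all planned values of $u$ except the first, $\nu_0$, to vanish. Hence $L=2+\eta^2$, and the response is $\nu_0=\lambda[0]-\lambda[N-1]$, $s_k=\eta\lambda[k]$.

Put $\vartheta=\alpha(\epsilon+\eta^2)$. Choose $N$ large and then $\eta,\epsilon$ small, so that $2\alpha+\vartheta<1$ and
$$(1-\vartheta-2\alpha)^\ell G\ge4,\qquad G:=\alpha\sum_{j=0}^{(N-2)\ell-1}(1-\vartheta)^j .$$

Suppose $u_t=a\ge2$. During the next $N-2$ samples, the constraint containing $a$ occupies stages $N-2,\dots,1$. Each round updates its price by $\lambda\leftarrow(1-\vartheta)\lambda+\alpha(a-1)$. So sample $t+N-1$ starts with $\lambda[0]\ge G(a-1)$ and $\lambda[N-1]=0$.

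While $\nu_0\ge1$, a round of that sample gives
$$\lambda^+[0]\ge(1-\vartheta)\lambda[0]+\alpha(a-\nu_0-1),$$
$$\lambda^+[N-1]=(1-\vartheta)\lambda[N-1]+\alpha(\nu_0-1).$$
Thus $\nu_0^+\ge(1-\vartheta-2\alpha)\nu_0$. By induction over the rounds, $\nu_0$ stays at least $4(a-1)\ge2a$, so $u_{t+N-1}\ge2a$. Starting from $x_0=(2,0,\dots,0)$, the state is unbounded. ∎

## 6. Conclusion

For linear agents with standard terminal ingredients, dual ascent with a consistent warm start is stabilizing on the whole feasible set under any bounded budget, with or without regularization. It is robustly so while the local problems remain feasible. Additional rounds improve the guarantees on cost and constraint violation.

The whole-set result does not cover momentum, and we do not claim that the constants in (11) are sharp. Both questions remain open.

## Appendix A. Proof of Theorem 1

Since $g(z(0,0,0))=-b<0$, continuity gives $r_0>0$ such that $\|x\|,\|\lambda\|\le r_0$ imply $x\in\Gamma_N$ and $(1-\theta)\lambda+\alpha g(z(x,\lambda,0))<0$. From such a point, (6) gives $\mu^{(1)}=0$, and $\lambda^{(1)}=0$ because $m_0=0$. All later iterates vanish. Zero is also the exact dual solution, because $g(z(x,0,0))<0$.

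The applied input $u$ is then the first input of $z(x,0,0)$. Let $\phi(x)=|z(x,0,0)|$. By (10), $\phi$ is $\sigma$-Lipschitz and $\|x\|_Q\le\phi(x)\le\sigma\|x\|$. By (4), for some $\beta\in(0,1)$,
$$\phi(Ax+Bu)^2\le\phi(x)^2-\|x\|_Q^2\le\beta^2\phi(x)^2 .$$

Let $\underline q^2$ be the least eigenvalue of $Q$, and set $r=\frac{r_0}2\min\{1,(1-\beta)\underline q/\sigma\}$. Suppose $\phi(x_t)\le\underline qr_0/2$, as holds at $t=0$. Then $\|x_t\|$ and $\|Ax_t+Bu_t\|$ are at most $r_0/2$, so $\|x_{t+1}\|\le r_0$ and
$$\phi(x_{t+1})\le\beta\phi(x_t)+\sigma\|d_t\|\le\underline qr_0/2 .$$
Induction and summation complete the proof. ∎

## Appendix B. Proof of Theorem 2

(i) We have $z_t\in Z(x_t)$ and $Sz_t\in Z(Ax_t+Bu_t)$. For the last claim, apply the inputs of $Sz_t$ from $x_{t+1}$. The resulting terminal state is $A_K\xi_N+A^Nd_t\in\mathcal X_f$.

(ii) We first make the shift contractive by weighting the stages, as in Lyapunov–Krasovskii functionals. For any pair $\zeta$, let $a_k=|z[k]|^2+\alpha\|y[k]\|^2$ for $k<N$ and $a_N=\|\xi_N\|_P^2$. Define
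$$|\zeta|_\omega^2=\sum_{k<N}(k+1)a_k+h\,a_N,\qquad\text{so that}\quad|\zeta|^2\le|\zeta|_\omega^2\le h|\zeta|^2 .$$
With $a'=\|\xi_N\|_{Q_K}^2\ge a_N/T$, Assumption 1.2 gives
$$|S\zeta|_\omega^2\le\sum_{k<N}ka_k+Na'+h(a_N-a')\le|\zeta|_\omega^2-|\zeta|^2 .$$
Consequently,
$$\big(1+\tfrac1{2h}\big)|S\zeta|_\omega^2\le|\zeta|_\omega^2-\tfrac12|\zeta|^2. \tag{B.1}$$
By Young's inequality, any two pairs satisfy
$$|\zeta'|_\omega^2\le\big(1+\tfrac1{2h}\big)|\zeta|_\omega^2+h(2h+1)|\zeta'-\zeta|^2. \tag{B.2}$$
Lemma 1 and the Cauchy–Schwarz inequality over at most $\ell$ rounds give
$$|\zeta_t-\hat\zeta_t|^2\le3\ell\,\big(\Psi(\hat\zeta_t)-\Psi(\zeta_t)\big). \tag{B.3}$$

Now define the quadratic forms
$$U(\zeta)=|\zeta|_\omega^2+3\ell h(2h+1)\Psi(\zeta),\qquad\hat U(\zeta)=U(\zeta)+\tfrac1{2h}|\zeta|_\omega^2 .$$
Since $h\ge2$, we have $h+\frac12+3\ell h(2h+1)\le c^2$. As $\Psi(\zeta)\le|\zeta|^2$, it follows that $|\zeta|^2\le U(\zeta)\le\hat U(\zeta)\le c^2|\zeta|^2$.

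By (B.2) and (B.3), $U(\zeta_t)\le\hat U(\hat\zeta_t)$. By (4), $\Psi(S\zeta)\le\Psi(\zeta)$, so (B.1) yields
$$\hat U(S\zeta)\le U(\zeta)-\tfrac12|\zeta|^2\le\big(1-\tfrac1{2c^2}\big)U(\zeta)\le\rho^2U(\zeta).$$
Put $\Phi_t=\hat U(\hat\zeta_t)^{1/2}$. Since $\hat U^{1/2}$ is a norm, Lemma 2 gives $\Phi_{t+1}\le\rho\Phi_t+c\sigma\|d_t\|$. Therefore
$$|\zeta_t|\le\Phi_t\le c\rho^t|\hat\zeta_0|+\gamma\|d\|_\infty ,$$
which proves (11). For a cold start, $0\le\hat y_0\le[E\hat z_0]_+$ because $b\ge0$. Then (10) with $x'=0$ gives $|\hat\zeta_0|\le\sigma\|x_0\|$.

We turn to the full state. The Lipschitz bounds on $z$ and the inequalities $-\lambda/\alpha\le y\le[Ez]_+$ bound $|\hat\zeta_0|$ by a multiple of $\|X_0\|$. By Lemma 1, $\alpha\|y\|^2\le\Psi(\hat\zeta_t)\le\Phi_t^2$ in every round of sample $t$. Hence
$$\|\lambda_t-(1-\theta)^{\ell_t}\hat\lambda_t\|\le\ell\sqrt\alpha\,\Phi_t .$$
On prices, $\|S\|\le1$ and $S^N=0$, so
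$$\|\lambda_t\|\le\|S^t\hat\lambda_0\|+\ell\sqrt\alpha\sum_{s=\max\{0,\,t-N+1\}}^{t}\Phi_s .$$
Together with (8) and (11), this gives the bound on $X_t$.

(iii) For $\epsilon=0$, we have $\Psi(\zeta)=\alpha\|y\|^2$. Repeat the proof of (11) with the seminorm $\sqrt\alpha\|y\|$ in place of $|\zeta|$, taking $a_k=\alpha\|y[k]\|^2$ and $a_N=a'=0$. Lemma 2 and (B.3) remain true for this smaller seminorm. Finally, $v_t=[y_t[0]]_+$. ∎

## Appendix C. Proof of Theorem 3

(i) By (9), the dual function $D$ of (3) at $x_0$ has an $L$-Lipschitz gradient. The first sample performs projected gradient ascent on $D$ from zero with $\alpha\le1/L$. By Beck and Teboulle (2009, Thm. 3.1 and Lemma 2.3), these iterates, continued indefinitely, satisfy
$$V(x_0)-D(\lambda^{(j)})\le\frac{\|\lambda^\star\|^2}{2\alpha j},\qquad D(\lambda^{(j+1)})-D(\lambda^{(j)})\ge\frac\alpha2\|y^{(j)}\|^2 .$$
By Lemma 1, $\|y^{(j)}\|$ is nonincreasing. Summing the second inequality over $\lceil\ell/2\rceil\le j\le\ell$ therefore gives $\|y_0\|=\|y^{(\ell)}\|\le2\|\lambda^\star\|/(\alpha\ell)$. Lemmas 1 and 2 give $\|y_{t+1}\|^2\le\|y_t\|^2-\|v_t\|^2$, and the first claim follows.

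Put $\delta=\|\lambda^\star\|/\sqrt{\alpha\ell}$, and let $z^\star$ solve (3). Strong convexity of the Lagrangian and $\lambda_0^\top g(z^\star)\le0$ give $\frac12|z_0-z^\star|^2\le V(x_0)-D(\lambda_0)$. Hence $|z_0|\le\sqrt{2V(x_0)}+\delta$.

Write $z_t=S^tz_0+e_t$. Then $e_0=0$ and $e_{t+1}=Se_t+\Delta_{t+1}$, where $\Delta_t=z_t-\hat z_t$. Lemma 1 and telescoping give
$$\sum_{t\ge1}|\Delta_t|^2\le\ell\,\Psi(\zeta_0)\le4\delta^2 .$$
Applying (B.1) and (B.2) to the pairs $(e_t,0)$ and summing, we obtain
$$\sum_t|e_t|^2\le2h(2h+1)\cdot4\delta^2\le20h^2\delta^2 .$$
By (4) and $e_0=0$,
$$\sum_t|e_t[0]|^2\le\sum_t\big(|e_{t+1}|^2-|Se_t|^2\big)\le2\sum_{t\ge1}|e_t||\Delta_t|\le18h\delta^2 .$$
Also $\sum_t|(S^tz_0)[0]|^2\le|z_0|^2$ by (4). Since $(x_t,u_t)=z_t[0]$, the triangle inequality and $1+\sqrt{18h}\le5\sqrt h$ prove the second claim.

(ii) For large $\ell$ we use a small-gain argument, as Belgioioso et al. (2022) do. Theorem 2 covers the remaining budgets.

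For $x\in\Omega_N$, let $z^\star(x)$ minimize $|z|^2+\|[g(z)]_+\|^2/\epsilon$ over $Z(x)$, and let $\phi(x)^2$ be the minimum. Put $\lambda^\star(x)=[g(z^\star(x))]_+/\epsilon$. The optimality conditions show that $z^\star=z(x,\lambda^\star,0)$ and that $\lambda^\star$ is fixed by the price update with $w=0$. So $\kappa_\epsilon(x)$ is the first input of $z^\star(x)$.

After adding slack variables, this is a strictly convex multiparametric QP. Hence $z^\star$, $\lambda^\star$ and $\phi$ are Lipschitz on $\Omega_N$, and they vanish at zero. Moreover $\phi(x)\ge\|x\|_Q$. The candidate $Sz^\star(x)$ gives, for some $\beta<1$,
$$\phi(Ax+B\kappa_\epsilon(x))^2\le\phi(x)^2-\|x\|_Q^2\le\beta^2\phi(x)^2 .$$

For two prices and zero offset, (9) and $\alpha L\le1-\theta$ give
$$\|(1-\theta)(\lambda-\lambda')+\alpha E(z-z')\|\le(1-\theta)\|\lambda-\lambda'\| .$$
Since the response is $1$-Lipschitz in $w$, the rounds of sample $t$ therefore satisfy
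$$\|\lambda^{(j+1)}-\lambda^\star(x_t)\|\le(1-\theta)\|\lambda^{(j)}-\lambda^\star(x_t)\|+\alpha\sqrt L(1-\theta)^j|\hat w_t| .$$

Put $\eta_\ell=(\ell+1)(1-\theta)^\ell$, $\phi_t=\phi(x_t)$ and $r_t=|z_t-z^\star(x_t)|+\|\lambda_t-\lambda^\star(x_t)\|$. Iterating the last inequality bounds $r_t$ by a constant times $\eta_\ell(\|\hat\lambda_t\|+\|x_t\|+|\hat w_t|)$. By (8) and the Lipschitz bounds, there is $C_1$, independent of $\ell$, such that $r_0\le C_1\eta_\ell\|x_0\|$ and
$$\begin{aligned}\phi_{t+1}&\le\beta\phi_t+C_1(r_t+\|d_t\|),\\ r_{t+1}&\le C_1\eta_\ell(\phi_t+r_t+\|d_t\|).\end{aligned}\tag{C.1}$$
It follows that
$$\phi_{t+1}+2C_1r_{t+1}\le(\beta+2C_1^2\eta_\ell)\phi_t+\big(\tfrac12+C_1\eta_\ell\big)2C_1r_t+(C_1+2C_1^2\eta_\ell)\|d_t\| .$$

Since $\eta_\ell\to0$, this gives $\phi_t+r_t\le C_2(\bar\rho^{\,t}\|x_0\|+\|d\|_\infty)$, uniformly over all large $\ell$. Theorem 2(ii) and the price bound in its proof give the same estimate for each of the finitely many other $\ell$. Take the largest constants. Substituting the estimate into the second line of (C.1) bounds $r_t/\eta_\ell$, and hence the input error. ∎
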